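# OPTIMAL SATURATED TWO-LEVEL FACTORIAL DESIGNS FOR MICROARRAYS WITH ANY NUMBER OF COLORS

Claude

*Autonomous unpublished manuscript*

For two-color microarrays under the baseline parametrization, a single saturated design is known to minimize the variances of all factorial effects at once. We ask whether this remains so when each slide carries $k$ samples, assuming fixed slide effects and uncorrelated, homoscedastic errors. With $v$ treatment combinations, saturated designs exist only when $k-1$ divides $v-1$. For the $2^n$ factorial, and for all $n$ and $k$, this condition is shown to suffice: an explicit design then estimates every effect as precisely as a single replicate free from slide effects, and no saturated design does better for any effect. Under the same divisibility condition, the conclusion is extended to all two-factor experiments, to all factorials when $k\le 5$, and to factorials with sufficiently many levels. In each of these cases, rotation of the dyes gives a design of minimum size that is optimal for every effect under treatment-specific dye effects.

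**1. Introduction.** A two-color microarray experiment is a block design in blocks of size two, the slides being the blocks [Kerr and Churchill (2001)]. Other platforms have larger blocks. Woo et al. (2005) discussed designs for three- and four-color microarrays, and multiplexed proteomic assays also measure several labeled samples in one run [Oberg and Vitek (2009)]. We use the word slide for any such block, and write $k$ for its number of channels or colors.

When the treatments have a factorial structure and each factor has a control level, the effects are naturally defined by the baseline parametrization. Its study for two colors began with Yang and Speed (2002) and Glonek and Solomon (2004). The work closest to ours is Banerjee and Mukerjee (2008), hereafter BM. For any factorial with $v$ treatment combinations, they found a design in $v-1$ slides that is best, among designs of that size, for each main effect and interaction parameter separately. They also proved the optimality of its dye-swapped version in the presence of dye effects. Sanchez and Glonek (2009) and Zhang and Mukerjee (2013) went on to obtain good designs with more slides, again for two colors. Mukerjee and Tang (2012) and Mukerjee and Huda (2016) treated unblocked fractions under the same parametrization.

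For larger blocks, designs of minimum size are well understood if the treatments are unstructured; see Bapat and Dey (1991) and Bailey and Cameron (2013), Section 10. The average variance of the pairwise comparisons is then minimized by putting one common reference treatment in every block. This is not the right answer for factorial effects, as the next example shows.

EXAMPLE 1. Suppose four agents are each absent (0) or present (1), and four colors are available. Let $\sigma^2$ be the variance of a log intensity. At least five slides are needed for the 16 treatment combinations. With five slides, every common reference design estimates the four-factor interaction with variance at least $20\sigma^2$; see Remark 1. Consider instead the slides

$$\{0000,1000,1100,0100\},\quad\{0010,1010,1110,0000\},\quad\{0001,1001,1101,0000\},$$
$$\{0011,1011,1111,0001\},\quad\{0100,0110,0111,0101\}.$$

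They estimate every effect involving one, two, three or four factors with variance $2\sigma^2$, $4\sigma^2$, $8\sigma^2$ or $16\sigma^2$, respectively. No five-slide design improves on any of these fifteen variances. The two-color design of BM attains the same variances with 15 slides and 30 samples, against 5 slides and 20 samples here.

This suggests a question that does not seem to have been raised. *Does the $2^n$ factorial have a saturated design that is optimal for every effect, whatever the number of colors?* Saturation requires $k-1$ to divide $2^n-1$. Our main result is that nothing more is required. The block size need not be a power of two, and the designs cannot in general be obtained by pooling slides of the BM design (Remark 2).

Section 2 describes the model, and Section 3 answers the question. Section 4 takes up general factorials. There the answer is complete for two factors and for $k\le5$, and partial otherwise. Dye effects are considered in Section 5, and open issues in Section 6. The proofs, which use a reflected ordering of the treatments and a matching argument, are in the Appendix.

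**2. Experimental setup.** Let $I_s=\{0,1,\ldots,s-1\}$, where 0 is the baseline level. An $s_1\times\cdots\times s_n$ factorial has the treatment set $T=I_{s_1}\times\cdots\times I_{s_n}$, of size $v$. The treatment with all factors at baseline is also denoted by 0. For $x,y\in T$, write $y\le x$ if $y_j\in\{0,x_j\}$ for every $j$. Let $u(y)$ be the number of nonzero entries of $y$, and put $\varepsilon(y)=(-1)^{u(y)}$. If $\tau_y$ is the effect of treatment $y$, the factorial effects under the baseline parametrization are

$$\theta_x=\varepsilon(x)\sum_{y\le x}\varepsilon(y)\tau_y\qquad(x\ne0).\tag{1}$$

Thus $\theta_x$ involves $u(x)$ factors and $2^{u(x)}$ treatments. The $\theta$s span all treatment contrasts.

A slide carries at least one and at most $k$ samples, where $k\ge2$. For a given gene, the log intensity of a sample is the sum of a fixed slide effect, the treatment effect and an error. The errors have mean zero, are uncorrelated and have common variance $\sigma^2$. A log intensity ratio therefore has variance $2\sigma^2$, which is the quantity called $\sigma^2$ in BM. Dye effects are taken to be absent until Section 5.

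The incidence graph of a design has a vertex for each treatment and each slide, and an edge for each observation. As is well known, all the $\theta$s are estimable if and only if this graph is connected. With $N$ slides, it has $v+N$ vertices and at most $Nk$ edges. Hence, writing $m=k-1$ throughout, estimability requires

$$N\ge N_0=\lceil (v-1)/m\rceil.\tag{2}$$

A connected design is called *saturated* if $Nm=v-1$. All its slides are then full and its incidence graph is a tree.

**3. The $2^n$ factorial.**

3.1. *A lower bound.* This subsection applies to any factorial. Let $\hat\theta_x$ be the best linear unbiased estimator (BLUE) of $\theta_x$. The bound in Result 2 of BM extends easily to $k$ colors.

RESULT 1. *In a saturated design, for every $x\neq0$,*

$$\operatorname{Var}(\hat\theta_x)\ge 2^{u(x)}\sigma^2.\tag{3}$$

The bound does not depend on $k$. It is the variance obtained by observing each treatment once in an experiment without slide effects.

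Call a set $S$ of treatments *balanced* if $\sum_{y\in S}\varepsilon(y)=0$. A collection of slides *resolves* a set if that set can be partitioned into balanced subsets, each contained in a slide. A design is *lossless* if it resolves $\{y:y\le x\}$ for every $x\ne0$.

In a lossless design, we can replace each $\tau_y$ in (1) by one observation, taken from the slide that holds the balanced subset containing $y$. The slide effects cancel, and the resulting unbiased estimator has variance $2^{u(x)}\sigma^2$. By Result 1, a lossless saturated design is therefore optimal among saturated designs for each $\theta_x$. In particular, it minimizes every weighted sum of these variances with nonnegative weights.

3.2. *Construction of optimal designs.* Following BM, for a nonzero treatment $h$, let $\rho(h)$ be obtained by changing its first nonzero entry to 0. Write the treatments of the $2^n$ factorial as binary strings, with juxtaposition denoting concatenation. The empty string counts as a zero string.

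The construction maintains a list $X=(y_1,\ldots,y_L)$ of at most $m$ strings. Initially $X$ holds only the empty string. For $j=1,\ldots,n$, carry out the following steps.

(I) Form the list $A=(y_10,\ldots,y_L0,\,y_L1,\ldots,y_11)$.

(II) If $2L\le m$, replace $X$ by $A$ and pass to the next $j$.

(III) If $2L>m$, let $Z$ consist of the first $m$ entries of $A$, and put $r=y_10$ and $r'=y_11$. For each binary string $h$ of length $n-j$, make one slide. It carries the $m$ treatments $zh$, $z\in Z$, together with $r\rho(h)$ if $h\ne0$, or $r'h$ if $h=0$. Then replace $X$ by $(y_11,\ldots,y_{2L-m}1)$.

If the final list has more than one entry, put its entries on one more slide. This does not happen when $m$ divides $2^n-1$.

RESULT 2. *For all $n\ge1$ and $k\ge2$, the above construction gives a lossless design for the $2^n$ factorial in $N_0$ slides. In particular, if $k-1$ divides $2^n-1$, the design is saturated and attains the bound* (3) *for all the $\theta$s at once.*

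With $n=4$ and $k=4$, one gets the design of Example 1. With $n=4$ and $k=6$, step (III) is first reached at $j=3$, where $Z=\{000,100,110,010,011\}$. The three slides are

$$\{0000,1000,1100,0100,0110,0010\},\qquad\{0001,1001,1101,0101,0111,0000\},$$
$$\{0010,1010,1110,1111,1011,0011\}.$$

If $k-1$ does not divide $2^n-1$, the design still has the fewest possible slides and gives variances at most $2^{u(x)}\sigma^2$. Some channels are then vacant, and we do not claim that these variances are the least possible.

REMARK 1. Consider a saturated design for the $2^n$ factorial in which one treatment is on every slide. Every other treatment is observed once, and so has coefficient $\pm1$ in the BLUE of the $n$-factor interaction. Since $m$ divides $2^n-1$, it is odd. The reference observation on each slide must therefore have an odd coefficient, and the variance is at least $(2^n-1+N)\sigma^2$. Thus, for $N\ge2$, every saturated common reference design is inadmissible, being dominated by the design of Result 2.

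REMARK 2. The BM design is the tree with edges $\{y,\rho(y)\}$, $y\ne0$. One might try to pool its edges into larger slides. This works for $k=3$, because a connected graph with an even number of edges splits into paths of length two [Kotzig (1957)]. It fails in general.

Take $n=10$ and $k=12$, so that there are 93 slides. Pooling would split the tree into subtrees of 11 edges. A treatment whose first nonzero entry is the eighth has seven branches leading away from 0, with $1,2,4,\ldots,64$ edges. Modulo 11, these leave pieces of sizes $1,2,4,8,5,10,9$ attached to that treatment. The subtree containing its edge toward 0 must take pieces of total size 6, and the others must form groups of total size 11. Then 10 needs 1, and 9 needs 2, so that 8 cannot be completed.

**4. General factorials.** For an $s_1\times\cdots\times s_n$ factorial, let $n'$ be the number of factors with more than two levels, and define

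$$q=\sum_{j=1}^n\Big\lfloor\frac{s_j-1}{k-1}\Big\rfloor .$$

RESULT 3. *A lossless design in $N_0$ slides exists if* (a) $q\ge n-2$, *or* (b) $q\ge n'-1$.

Condition (a) holds for every two-factor experiment and every $k$. Condition (b) holds, for instance, if every factor, with at most one exception, has either two levels or at least $k$ levels. For three- and four-color microarrays, no condition on the levels is needed.

RESULT 4. *If $2\le k\le5$, then every factorial has a lossless design in $N_0$ slides.*

When $k-1$ divides $v-1$, the designs in Results 3 and 4 are saturated and optimal for every $\theta_x$. The case $k=2$ of Result 4 is due to BM.

REMARK 3. For two factors, we build on an observation in Remark 1 of BM: a treatment $ij$ with $i,j\ne0$ can be compared with either $i0$ or $0j$. The new point is that these choices can be made to fit the capacity of the slides. For example, with $k=5$, the slides $\{00,10,01,11,12\}$ and $\{00,20,02,21,22\}$ form an optimal saturated design for the $3\times3$ factorial. In contrast with Remark 1, this design has a common reference.

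**5. Results in the presence of dye effects.** Suppose now that each slide uses each of the $k$ dyes at most once. Apart from the slide effect, let treatment $y$ have expected log intensity $\beta_y^{(c)}$ under dye $c$, with no restriction on these $kv$ parameters. Put

$$\tau_y=k^{-1}\sum_{c=1}^k\beta_y^{(c)},\tag{4}$$

and define the $\theta$s by (1). The errors are as before. For $k=2$, this is the model in Section 5 of BM.

RESULT 5. *Under this model, a design for any factorial that keeps all the $\theta$s estimable has at least $k(v-1)/(k-1)$ slides. If it has exactly this many, then for every $x\ne0$,*

$$\operatorname{Var}(\hat\theta_x)\ge 2^{u(x)}\sigma^2/k.\tag{5}$$

Given a design $d$, assign distinct dyes to the samples on each slide in any way. Then run each slide $k$ times, shifting the dyes cyclically, so that each of its treatments receives each dye once. Call the resulting design $d^{\rm rot}$.

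RESULT 6. *Let $k-1$ divide $v-1$, and let $d$ be a lossless saturated design, as given by Result 2, 3 or 4 when these apply. Then $d^{\rm rot}$ has the minimum number of slides under the present model, and attains* (5) *for all the $\theta$s at once.*

The competing designs in Result 5 are not assumed to have any balance with respect to the dyes. For $k=2$, Results 5 and 6 reduce to the findings of BM on dye-swapping.

**6. Concluding remarks.** For two-level factorials and for two-factor experiments, the results settle the existence of a saturated design that is optimal for every effect: one exists exactly when $k-1$ divides $v-1$. We have not proved this for all factorials when $k\ge6$. The difficulty lies with many factors whose numbers of levels exceed two but are small compared with $k$. For such a factor, the analogue of step (III) can leave several lists instead of one. We know of no counterexample.

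Saturated designs leave no degrees of freedom for error. The present ones can serve as starting points for augmentation, along the lines of BM or Zhang and Mukerjee (2013), but the efficiency of the augmented designs remains to be studied. If the slide effects are random, the estimators in Section 3.1 retain their variances, being within-slide contrasts. The lower bounds, however, have been proved only for fixed slide effects.

## APPENDIX: PROOFS

A.1. *Proof of Result* 1. Regard the coefficients of a linear estimator as weights on the edges of the incidence graph. The estimator is unbiased for $\theta_x$ precisely when the weights sum to zero at each slide, and to the coefficient of $\tau_y$ in (1) at each treatment $y$. These sums are integers and the graph is a tree. Removing leaves one at a time shows that the weights are uniquely determined and are integers. Each of the $2^{u(x)}$ treatments $y\le x$ is incident with an edge of nonzero weight, and these edges are distinct. This proves (3). $\square$

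A.2. *Rooted sets.* From now on, factorials may have one-level factors or no factors. The product $G\times H$ of two factorials is the factorial with the factors of both. For a subset $A$ of a factorial and a treatment $x$, put

$$A(x)=\{y\in A:y\le x\},\qquad f_A(x)=\sum_{y\in A(x)}\varepsilon(y).$$

We say that $A$ is *rooted at* $r\in A$ if $r\le y$ for all $y\in A$, and $f_A(x)\in\{0,\varepsilon(r)\}$ for all $x$. For such a set, define

$$A[x]=\begin{cases}A(x),&\text{if } f_A(x)=0,\\ A(x)\setminus\{r\},&\text{otherwise.}\end{cases}$$

In the second case $A(x)$ is nonempty and hence contains $r$. Thus $A[x]$ is always balanced.

A rooted set $A$ is *tight* if there is a collection of at most $\lceil(|A|-1)/m\rceil$ slides, all contained in $A$, that resolves $A[x]$ for every $x$. A rooted set with at most $k$ members is tight: one slide suffices, and none is needed if $|A|=1$.

For a whole factorial $H$, we have $f_H(0)=1$ and $f_H(z)=0$ for $z\ne0$. Hence $H$ is rooted at 0 and, by (2), it is tight exactly when it has a lossless design in $N_0$ slides. Also, $f_{A\times H}(x,z)=f_A(x)f_H(z)$. So if $A$ is rooted at $r$, then $A\times H$ is rooted at $(r,0)$, and

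$$(A\times H)[x,z]=\begin{cases}A[x]\times\{0\},&z=0,\\ A(x)\times H(z),&z\ne0.\end{cases}\tag{6}$$

LEMMA 1. *Let $H$ be a factorial. In another factorial, let $Z$ be rooted at $r$, with $|Z|=m$.*

(a) *Let $X$ be disjoint from $Z$ and rooted at $r'$, and suppose $A=Z\cup X$ is rooted at $r$. If $X\times H$ is tight, then so is $A\times H$.*

(b) *If $m\ge2$, then $Z\times H$ is tight.*

PROOF. (a) To the slides for $X\times H$, add

$$B_0=(Z\times\{0\})\cup\{(r',0)\},\qquad B_h=(Z\times\{h\})\cup\{(r,\rho(h))\}\quad(0\ne h\in H).$$

These are $|H|$ slides of size $k$. Since $|A\times H|=|X\times H|+m|H|$, the total number is as required. We check that the sets in (6) are resolved.

Let $z=0$. Since $r\notin X$, the set $A[x]\times\{0\}$ contains $X[x]\times\{0\}$, which is resolved by hypothesis. Both sets are balanced, and so is their difference. The difference lies in $B_0$.

Let $z\ne0$. The set $X(x)\times H(z)$ is resolved by hypothesis, so it remains to resolve $Z(x)\times H(z)$. If $f_Z(x)=0$, use the balanced sets $Z(x)\times\{h\}\subseteq B_h$, $h\in H(z)$.

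Suppose instead that $f_Z(x)=\varepsilon(r)$. Let $j$ be the first nonzero position of $z$. As $h$ ranges over the members of $H(z)$ with $h_j\ne0$, the pairs $\{h,\rho(h)\}$ partition $H(z)$. This is the pairing behind the BM design. For each pair, $Z(x)\times\{h,\rho(h)\}$ is the disjoint union of

$$(Z(x)\times\{h\})\cup\{(r,\rho(h))\}\subseteq B_h\qquad\text{and}\qquad Z[x]\times\{\rho(h)\}\subseteq B_{\rho(h)}.$$

The first set is balanced because $\varepsilon(h)+\varepsilon(\rho(h))=0$, and the second because $Z[x]$ is balanced.

(b) Repeat the argument with $X$ empty and $B_0=Z\times\{0\}$. The number of slides is $|H|=\lceil(m|H|-1)/m\rceil$. $\square$

To apply the lemma repeatedly, we need rooted sets that can be cut at any size. Call a list $(y_1,\ldots,y_L)$ of distinct treatments a *rooted list* if each $X_i=\{y_1,\ldots,y_i\}$, $1\le i\le L$, is rooted at $y_1$. For example, $(0,1,\ldots,s-1)$ is a rooted list in $I_s$. The next lemma shows that the reflection used in the binary Gray code [Gray (1953)] preserves this property.

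LEMMA 2. *If $(y_1,\ldots,y_L)$ is a rooted list in $G$, then*

$$(y_10,\ldots,y_L0,\,y_L1,\ldots,y_11)\qquad\text{and}\qquad(y_11,\ldots,y_L1)$$

*are rooted lists in $G\times I_2$.*

PROOF. In each list, the first entry is $\le$ every entry. An initial segment $S$ of the first list has one of two forms. If $S=X_i\times\{0\}$, then $f_S(x,z)=f_{X_i}(x)$. Otherwise,

$$S=(X_L\times\{0\})\cup((X_L\setminus X_i)\times\{1\}),\qquad 0\le i<L,$$

where $X_0$ is empty. Then $f_S(x,0)=f_{X_L}(x)$ and

$$f_S(x,1)=f_{X_L}(x)-\{f_{X_L}(x)-f_{X_i}(x)\}=f_{X_i}(x).$$

All these values belong to $\{0,\varepsilon(y_10)\}$. For the second list, $f_{X_i\times\{1\}}(x,z)=-zf_{X_i}(x)$, which belongs to $\{0,\varepsilon(y_11)\}$. $\square$

A.3. *Proof of Result* 2. We prove the following statement, for all $n\ge0$, by induction on $n$.

$(*)$ *If $X$ is a rooted list of length $L$, $1\le L\le m$, in any factorial, then $X\times I_2^n$ is tight.*

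For $n=0$, this holds because $L\le k$. For $n\ge1$, put $A=X\times I_2$, ordered as in Lemma 2, and $H=I_2^{n-1}$. We must show that $A\times H$ is tight.

If $2L\le m$, apply the induction hypothesis to the rooted list $A$.

If $2L>m$, let $Z$ consist of the first $m$ entries of $A$. Both $Z$ and $A$ are rooted at $y_10$. Since $L\le m$, the remaining entries form the set $X'=X_{2L-m}\times\{1\}$, where $1\le2L-m\le L$. By Lemma 2, $(y_11,\ldots,y_{2L-m}1)$ is a rooted list. Hence $X'\times H$ is tight by the induction hypothesis, and $A\times H$ is tight by Lemma 1(a). This proves $(*)$.

Now take $X$ to be the single treatment of the factorial with no factors. It follows that $I_2^n$ is tight, and the slides produced by the induction are those of Section 3.2. Optimality in the saturated case follows from Result 1. $\square$

A.4. *Proofs of Results* 3 *and* 4. We begin with two small factors.

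LEMMA 3. *If $1\le s,t\le m$, then $I_s\times I_t$ has a lossless design in $N=\lceil(st-1)/m\rceil$ slides, each containing $00$.*

PROOF. It suffices to divide the nonzero treatments into $N$ groups of size at most $m$, so that each $ij$ with $i,j\ne0$ is in the group of $i0$ or in that of $0j$. Indeed, on adding $00$ to each group, the pairs $\{00,i0\}$ and $\{00,0j\}$ lie in slides. So does one of $\{i0,ij\}$ and $\{0j,ij\}$, and the design is lossless.

The case $N=0$ is trivial. Assume $s\le t$ by symmetry, and note that $N\le s$ since $t\le m$. If $N=s$, group the nonzero treatments by the level of the first factor. We may thus suppose that $1\le N\le s-1\le t-1$.

Distribute the nonzero treatments $i0$ among the groups as evenly as possible, and do the same with the nonzero treatments $0j$. Let group $l$ receive $a_l\ge1$ of the former and $b_l\ge1$ of the latter. For $J\subseteq\{1,\ldots,N\}$, put $\alpha_J=1+\sum_{l\in J}a_l$ and $\beta_J=1+\sum_{l\in J}b_l$. We claim that

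$$\alpha_J\beta_J\le1+m|J|.\tag{7}$$

This holds for the empty set and for the full set. If it fails somewhere, take a maximal $J$ for which it fails, and take $l\notin J$. Write $w=|J|\geq 1$, $\alpha=\alpha_J$, $\beta=\beta_J$, $a=a_l$ and $b=b_l$. The even distribution gives $|\alpha-wa|\le w+1$ and $|\beta-wb|\le w+1$. Hence the integer $\Delta=(\alpha+a)(\beta+b)-\alpha\beta$ satisfies

$$\begin{aligned}w\Delta&=\alpha\beta-(\alpha-wa)(\beta-wb)+w(w+1)ab\\&\ge(mw+2)-(w+1)^2+w(w+1)=(m-1)w+1.\end{aligned}$$

Thus $\Delta\ge m$, and (7) fails for $J\cup\{l\}$ too. This contradiction proves (7).

Group $l$ has $m-a_l-b_l$ vacant places, a positive number by (7). Each remaining treatment $ij$ is allowed a place in the group of $i0$ or of $0j$. Consider any set of these treatments, and let $J$ be the set of groups allowed to its members. The set has at most $(\alpha_J-1)(\beta_J-1)$ members. By (7), this does not exceed $m|J|-(\alpha_J-1)-(\beta_J-1)$, the number of vacant places in those groups.

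Hall's (1935) theorem states that finitely many objects can be given distinct allowed places if every set of objects is allowed at least as many places as it has members. The required grouping follows. $\square$

We next show how to replace a factorial by a single factor. Let $e_1,\ldots,e_{c-1}$, $c\ge1$, be distinct nonzero treatments of a factorial $G$, all differing from 0 in the same single factor. Put $R=G\setminus\{e_1,\ldots,e_{c-1}\}$. For any $x$, at most one $e_i$ satisfies $e_i\le x$. Consequently, $f_R(x)=1$ if $x=0$ or some $e_i\le x$, and $f_R(x)=0$ otherwise. So $R$ is rooted at 0. We say that $G$ *collapses to* $I_c$ if the $e_i$ can be chosen so that $R$ is tight and $m$ divides $|R|-1$.

LEMMA 4. *If $G$ collapses to $I_c$, and $H$ is a factorial such that $I_c\times H$ is tight, then $G\times H$ is tight.*

PROOF. Write $|R|=1+bm$, so that $|G|=c+bm$. Identify $E=\{0,e_1,\ldots,e_{c-1}\}$ with $I_c$. Use the slides for $E\times H$, together with $B\times\{h\}$ for each slide $B$ for $R$ and each $h\in H$. Their number is at most

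$$\lceil(c|H|-1)/m\rceil+b|H|=\lceil(|G||H|-1)/m\rceil.$$

Let $(x,z)\ne0$. The slides $B\times\{h\}$ resolve $R[x]\times H(z)$. If $f_R(x)=0$, this is all of $G(x)\times H(z)$. Otherwise, what remains is $E(x)\times H(z)$. This equals $(I_c\times H)(i,z)$, where $i=0$ if $x=0$, and $i$ is determined by $e_i\le x$ if $x\ne0$. In both cases $(i,z)\ne0$, so the slides for $E\times H$ resolve it. $\square$

Write $p(s)=\lfloor(s-1)/m\rfloor$ and $\bar s=s-mp(s)$, so that $1\le\bar s\le m$.

LEMMA 5. (a) *$I_s$ collapses to $I_{\bar s}$.*

(b) *Every factorial with at most two factors is tight, and so is $I_s\times I_2^n$ for all $s\ge1$ and $n\ge0$.*

(c) *If $p(s)\ge1$ and $t\le m$, then $I_s\times I_t$ collapses to some $I_c$ with $p(c)\ge p(s)-1$.*

PROOF. (a) Take $R=\{0,\bar s,\ldots,s-1\}$. Split its nonzero members into $p(s)$ groups of size $m$, and add 0 to each group. Every nonempty $R[x]$ is a pair $\{0,x\}$ lying in one of these slides.

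(b) By (a) and Lemma 4, we may replace any factor $I_s$ by $I_{\bar s}$. The first assertion then follows from Lemma 3. The second follows from $(*)$, applied to the list $(0,1,\ldots,\bar s-1)$.

(c) Start with the $N$ slides of Lemma 3 for $I_{\bar s}\times I_t$. They have $\delta=Nm-(\bar st-1)\le m-1$ vacant channels. Fill these with $\delta$ of the $mp(s)$ treatments $i0$, $i\ge\bar s$. Let the other such treatments be $e_1,\ldots,e_{c-1}$. Then $c-1=mp(s)-\delta$, so $p(c)\ge p(s)-1$.

For each $j\ne0$, split the treatments $ij$, $i\ge\bar s$, into $p(s)$ groups of size $m$, and add $0j$ to each group. We now have $b=N+p(s)(t-1)$ slides in $R$, and $|R|=1+bm$.

Consider $x=ij$. If $i<\bar s$, then $R[x]$ is resolved by Lemma 3. If $i\ge\bar s$, the treatments $y\le x$ form the pair $\{00,i0\}$ and, when $j\ne0$, the pair $\{0j,ij\}$. The second pair lies in a slide. The first lies in a slide if $i0$ was used to fill a channel, and is disjoint from $R[x]$ otherwise. Hence $R$ is tight. $\square$

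PROOF OF RESULT 3. If $m=1$, then (a) always holds. So in case (b) we may assume $m\ge2$, and two-level factors then contribute nothing to $q$.

In case (a), mark all factors and put $e=2$. In case (b), mark the factors with more than two levels and put $e=1$. If $\nu$ factors are marked and their $p$-values sum to $Q$, then $Q\ge\nu-e$.

Suppose $\nu>e$. Then some marked factor has $p$-value at least 1. Pair it with a factor of least $p$-value among the other marked ones. Collapse the latter by Lemma 5(a), and then collapse the pair to one marked factor by Lemma 5(c). By Lemma 4, it is enough to prove that the new factorial is tight.

The inequality $Q\ge\nu-e$ is preserved. If the second factor had $p$-value 0, then $\nu$ falls by one and $Q$ by at most one. Otherwise, each of the $\nu-2$ untouched marked factors has $p$-value at least 1, and the new sum is at least $\nu-2\ge(\nu-1)-e$.

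Continue until at most $e$ factors are marked. The factorial reached is tight by Lemma 5(b). $\square$

PROOF OF RESULT 4. For $k=2$, use Result 3(a). For $3\le k\le5$, if some factor has exactly $m$ levels, apply Lemma 1(b) with $Z=I_m$. Assume that no factor does.

For $k=3$ or 4, every factor with more than two levels now has at least $k$ levels, and Result 3(b) applies.

For $k=5$, the $3\times3$ factorial is tight and $m=4$ divides $9-1$. It therefore collapses to $I_1$. By Lemma 4, three-level factors can be discarded in pairs until at most one remains. Every other factor has two levels or at least five, and Result 3(b) applies again. $\square$

A.5. *Proofs of Results* 5 *and* 6. Form the graph whose vertices are the $N$ slides and the $kv$ treatment–dye pairs $(y,c)$, with an edge for each observation. By (4), the weights of a linear unbiased estimator of a contrast $\sum_y\gamma_y\tau_y$ sum to zero at each slide, and to $\gamma_y/k$ at each $(y,c)$.

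For a component $K$ of the graph, let $n_K(y)$ be the number of dyes $c$ with $(y,c)\in K$. Adding the weights in $K$ in two ways gives $\sum_y\gamma_yn_K(y)=0$. As all contrasts are estimable, $n_K(y)$ does not depend on $y$. It is positive, because no slide is empty. Since $\sum_Kn_K(y)=k$, there are at most $k$ components. Counting edges,

$$Nk\ge kv+N-k,$$

which is the bound on $N$ in Result 5.

If equality holds, the graph is a forest. As in A.1, the weights of an unbiased estimator of $\theta_x$ are then integer multiples of $1/k$. Each of the $k2^{u(x)}$ pairs $(y,c)$ with $y\le x$ is incident with an edge of nonzero weight, and these edges are distinct. The variance is thus at least $k2^{u(x)}\sigma^2/k^2$, proving (5).

Finally, $d^{\rm rot}$ has $k(v-1)/(k-1)$ slides. Compute the estimator of Section 3.1 in each of its $k$ copies of $d$, and take the average. The slide effects cancel in each copy. Each $y\le x$ is used once with each dye, so the average is unbiased by (4). Its variance is $2^{u(x)}\sigma^2/k$, and Result 6 follows. $\square$
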